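# Efficient data-driven order selection for ARCH(∞) processes, and the inefficiency of AIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of the order of an ARCH model fitted by Gaussian quasi-likelihood when the observations come from an ARCH(∞) process. We first show that the ideal penalty is proportional to the number of strictly positive fitted coefficients, and not to the dimension of the model. The resulting data-driven criterion is asymptotically efficient in the sense of Shibata. This requires a moment of order larger than four and no rate of decay of the coefficients. We then prove that AIC is inefficient, even for Gaussian noise. If the coefficients decay like $j^{-\beta}$ and have sum $A$, its loss divided by that of the oracle converges to a constant larger than one, of exact order $(1-A)^{-1/\beta}$. Finally, every deterministic penalty has an unbounded loss ratio over the processes with positive non-increasing coefficients.

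*MSC:* Primary 62M10; secondary 62G20, 62M20.

## 1 Introduction

When a time series has infinite order, none of the finite-dimensional candidate models is true. A selection criterion is then called *efficient* if the loss of the selected estimator is asymptotically equivalent to the smallest loss in the family. Shibata [16] proved that AIC is efficient for Gaussian AR(∞) processes, and this remains its main justification in time series analysis.

We study the same question for the conditional variance.

**Class ARCH(∞).** *A stationary causal process $(X_t)_{t\in\mathbb Z}$ belongs to this class if*
$$X_t=h_t^{1/2}\xi_t,\qquad h_t=a_0+\sum_{j\ge1}a_jX_{t-j}^2, \tag{1.1}$$
*where the $\xi_t$ are i.i.d., centered and of unit variance, $a_0>0$, $a_j\ge0$ and $A:=\sum_{j\ge1}a_j<1$.*

Equation (1.1) has a unique such solution with finite variance [6]. Geometrically decaying coefficients arise from GARCH processes, and power laws describe slowly decaying volatility correlations. The number $A$ is the *persistence*. It is typically close to one for financial returns.

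Shibata's theorem was extended to same-realization prediction by Ing and Wei [9]. Jirak and Köstenberger [10] extended it to a large class of weakly dependent processes, including functionals of GARCH processes. These results concern unconstrained linear predictors under quadratic loss. For quasi-likelihood methods, estimation of parametric ARCH(∞) models is treated in [15], and consistent selection in [1, 11].

Bardet, Kare and Kengne [2] study the ideal penalty and efficiency for affine causal processes, in a finite family containing the true model. For GARCH-type models their trace penalty is $(\mathbb E\xi_0^4-1)/n$ per parameter, which is AIC for Gaussian noise. At the end of their Section 4 they assert, without proof, that AIC and the trace penalty become efficient when the family is infinite or does not contain the true model.

For (1.1), the difficulty is that the fitted coefficients must be non-negative. Even if every $a_j$ is positive, the coefficients near the best order are typically of size $n^{-1/2}$, and a positive fraction of them are estimated as zero. In fixed dimension, boundary effects were analyzed by Francq and Zakoïan [5], and they led Hughes, King and Kwek [8] to a one-sided AIC for ARCH models. In Gaussian regression, Stein's identity [18] relates degrees of freedom to the number of non-zero coefficients; see Meyer and Woodroofe [12], and also [3, 20]. The regularizing effect of sign constraints is studied in [17]. To our knowledge, no analogue of Shibata's theorem is available for quasi-likelihood ARCH fits.

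Our contributions are the following.

1. We expand the ideal penalty uniformly over a growing family of ARCH models (Theorem 3.1).
2. We prove that counting the positive fitted coefficients gives an efficient criterion, with no constant to calibrate (Theorem 4.1).
3. We compute the limiting loss ratio of AIC for power-law coefficients. It always exceeds one and diverges as $A\to1$, because AIC selects too small an order (Theorem 5.1). In particular, the assertion of [2] about AIC fails.
4. We prove that no deterministic penalty is efficient, even up to a constant factor (Theorem 5.2).

Section 2 describes the framework and Section 3 the behavior of the estimators. The efficient criterion is given in Section 4, and deterministic penalties are studied in Section 5. Section 6 contains examples and Section 7 the proofs.

## 2 Model selection framework

### 2.1 A growing family of ARCH models

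Let $K=K_n$ be the largest order considered. We observe $X_{1-K},\dots,X_n$, and the first $K$ values serve as initial conditions. Fix $0<\underline h<\overline h$. For $0\le k\le K$ let
$$\Theta_k=\Big\{(\theta_j)_{j\ge0}:\ \theta_0\in[\underline h,\overline h],\ \theta_j\ge0,\ \sum_{j\ge1}\theta_j\le1,\ \theta_j=0\text{ for }j>k\Big\}.$$
Write $H_\theta^t=\theta_0+\sum_{j\ge1}\theta_jX_{t-j}^2$ and $\theta^*=(a_j)_{j\ge0}$.

### 2.2 Quasi-maximum likelihood estimation

Let $\mathbb P_n$ denote the average over $t=1,\dots,n$. The contrast, the empirical risk and the quasi-maximum likelihood estimator (QMLE) are
$$\gamma(\theta,X_t)=\frac{X_t^2}{H^t_\theta}+\log H_\theta^t,\qquad \gamma_n(\theta)=\mathbb P_n\gamma(\theta,\cdot),\qquad \widehat\theta_k\in\operatorname*{argmin}_{\Theta_k}\gamma_n .$$
Here and below, any measurable choice of minimizer is allowed. As in [2], the loss is
$$\ell(\theta)=\mathbb E[\gamma(\theta,X_0)-\gamma(\theta^*,X_0)].$$
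Thus $\ell(\widehat\theta_k)$ is the excess risk of the fitted model on an independent realization.

### 2.3 The penalization procedure

A penalty selects an order $\widehat k_{\rm pen}$ minimizing $\gamma_n(\widehat\theta_k)+\mathrm{pen}_n(k)$ over $0\le k\le K$. Its *loss ratio* is
$$\mathcal R_n(\mathrm{pen})=\frac{\ell(\widehat\theta_{\widehat k_{\rm pen}})}{\min_{k\le K}\ell(\widehat\theta_k)},$$
and it is *efficient* if this ratio tends to one in probability. Put
$$\Delta_n(k)=n\big(\gamma_n(\widehat\theta_k)-\gamma_n(\theta^*)\big),\qquad \widehat d_k=1+\#\{1\le j\le k:\widehat\theta_{k,j}>0\}.$$
Up to a term not depending on $k$, the ideal penalty is $\ell(\widehat\theta_k)-\Delta_n(k)/n$.

## 3 Asymptotic behavior of the QMLE

### 3.1 Notation and assumptions

**Assumption A0.** *$X$ satisfies (1.1), $\underline h<a_0<\overline h$, and $\tau^2:=\mathbb E\xi_0^4-1>0$.*

**Assumption A1.** *For some $r\in(4,8]$, $\mathbb E|X_0|^r<\infty$, $K_n\to\infty$ and $K_n=o(n^{1-4/r})$.*

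For $r=8$ this is Shibata's range $K_n=o(\sqrt n)$. The last assumption says that the order is infinite.

**Assumption A2.** *$a_j>0$ for infinitely many $j$.*

Set $Y_t=X_t^2$, $\eta_t=\xi_t^2-1$, $\nu_t=h_t\eta_t$, $\kappa=1-A$ and $m=\mathbb EY_0=a_0/\kappa$. The $\nu_t$ are martingale differences for $\mathcal F_t=\sigma(\xi_s,s\le t)$. Define $\psi$ by $\sum_{i\ge0}\psi_iz^i=(1-\sum_{j\ge1}a_jz^j)^{-1}$. Then $\psi_0=1$, $\psi_i\ge0$, $\sum\psi_i=1/\kappa$, and
$$Y_t-m=\sum_{i\ge0}\psi_i\nu_{t-i}. \tag{3.1}$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Hilbert norms and products, and $\|\cdot\|_p$ for $L^p$ norms. We identify $\mathbb R^{k+1}$ with the sequences supported on $\{0,\dots,k\}$. For a square-summable sequence $e$, define
$$Z_t(e)=e_0+\sum_{j\ge1}e_j(Y_{t-j}-m),\qquad V_t(e)=Z_t(e)/h_t,\qquad \langle e,Je'\rangle=\mathbb E[V_0(e)V_0(e')].$$
The operator $J$ is bounded and has a bounded inverse (Lemma 1). Let $J_k$ be its compression to $\mathbb R^{k+1}$. Finally,
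$$a^{>k}=(a_j\mathbf 1_{j>k})_{j\ge0},\qquad B_k=\|a^{>k}\|^2,\qquad R_k=k+1+nB_k .$$

Positive constants $c,C$ do not depend on $n$ or $k$. "W.h.p." means with probability tending to one. A remainder is *uniformly* $o_P(R_k)$ if the maximum over $k$ of its absolute value divided by $R_k$ tends to zero in probability.

### 3.2 Uniform results for $\widehat\theta_k$

We compare the QMLE with a Gaussian quadratic program. For $s\in\mathbb R^{k+1}$, let $x_k(s)$ minimize $\frac12\langle x,Jx\rangle-\langle s,x\rangle$ over
$$\mathcal D_k=\{x:\ x_j\ge-\sqrt n\,a_j\ (1\le j\le k),\quad x_j=-\sqrt n\,a_j\ (j>k)\}.$$
Let $d_k(s)=1+\#\{1\le j\le k:x_k(s)_j>-\sqrt n\,a_j\}$. With $G_k\sim\mathcal N(0,\tau^2J_k)$, put
$$Q_n(k)=\tfrac12\mathbb E\langle x_k(G_k),Jx_k(G_k)\rangle,\qquad D_n(k)=\mathbb E\,d_k(G_k).$$

**Theorem 3.1.** *Assume A0 and A1, and let $k_n\to\infty$. Uniformly in $k_n\le k\le K_n$:*

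(i) *w.h.p., $cR_k\le n\ell(\widehat\theta_k)\le CR_k$;*

(ii) *$n\ell(\widehat\theta_k)-\Delta_n(k)=\tau^2\widehat d_k+o_P(R_k)$;*

(iii) *for each fixed $M$, over the orders such that $R_k\le M(k+1)$,*
$$n\ell(\widehat\theta_k)=Q_n(k)+o_P(k),\qquad \widehat d_k=D_n(k)+o_P(k).$$

*If A2 also holds, then (i) and (ii) are uniform in $0\le k\le K_n$.*

Part (ii) identifies the ideal penalty as $\tau^2\widehat d_k/n$. The constant can be estimated from the largest model.

**Proposition 1.** *Under A0 and A1, $\widehat\tau^2:=\mathbb P_n\big[(Y/H_{\widehat\theta_K}-1)^2\big]\to\tau^2$ in probability.*

## 4 Efficient model selection

Define
$$\mathrm{pen}^+_n(k)=\frac{\widehat\tau^2\,\widehat d_k}{n}, \tag{4.1}$$
and let $\widehat k^+$ be the order it selects.

**Theorem 4.1.** *Under A0–A2,*
$$\frac{\ell(\widehat\theta_{\widehat k^+})}{\min_{k\le K_n}\ell(\widehat\theta_k)}\longrightarrow1\quad\text{in probability}.$$
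*If A0 and A1 hold and $X$ has finite order $k^*$, then $\widehat k^+\ge k^*$ w.h.p., $\widehat k^+=O_P(1)$ and $\ell(\widehat\theta_{\widehat k^+})=O_P(1/n)$.*

**Remark 1.** No mixing condition, density of the noise or rate of decay of $(a_j)$ is assumed. The proof also allows coefficients below a deterministic numerical tolerance $o(n^{-1/2})$ to be counted as zero.

## 5 From AIC to arbitrary deterministic penalties

### 5.1 A stationary projection problem

When $(a_j)$ varies slowly, $Q_n$ and $D_n$ can be computed from a translation-invariant problem. Let $\zeta=(\zeta_j)_{j\in\mathbb Z}$ be i.i.d. standard Gaussian. Let $\mathcal H$ be the Hilbert space of square-integrable stationary sequences $y_j=f((\zeta_{j+i})_{i\in\mathbb Z})$, with product $\mathbb E[y_0y_0']$. For $u\ge0$, let $y^u$ be the minimizer of
$$\mathbb E\Big(\zeta_0-\sum_{i\ge0}\psi_iy_i\Big)^2\quad\text{over }\{y\in\mathcal H:\ y_0\ge-u\text{ a.s.}\}.$$
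Define
$$q(u)=\mathbb E\Big(\sum_i\psi_iy^u_i\Big)^2,\qquad \pi(u)=\mathbb E\Big[\zeta_0\sum_i\psi_iy^u_i\Big],\qquad \varphi=2\pi-q .$$
The next result shows that $q(u)$ and $\pi(u)$ are the loss and the degrees of freedom per fitted coefficient of standardized size $u$.

**Proposition 2.** *Assume A0 and A1. Put $b=(\mathbb Eh_0^{-2}\,\mathbb Eh_0^2)^{1/2}$ and $u_j=b\sqrt n\,a_j$. Suppose that, possibly along a subsequence of $n$, we have $k\to\infty$, $R_k=O(k)$ and*
$$\sum_{j=1}^k\min\{1,(u_{j+1}-u_j)^2\}+u_{k+1}^2+\sum_{j>k}(u_{j+1}-u_j)^2=o(k). \tag{5.1}$$
*Then*
$$Q_n(k)=\frac{\tau^2}2\Big(\sum_{j=1}^kq(u_j)+\kappa^{-2}\sum_{j>k}u_j^2\Big)+o(k),\qquad D_n(k)=\sum_{j=1}^k\pi(u_j)+o(k).$$

### 5.2 The loss ratio of AIC

By AIC we mean the penalty $\tau^2(k+1)/n$. It is Akaike's penalty for Gaussian noise, and the form of the trace penalty obtained in [2, Section 6] for GARCH-type models. For $\beta>1$ let
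$$\mathcal L(x)=\int_0^xq(s^{-\beta})\,ds+\frac{x^{1-2\beta}}{(2\beta-1)\kappa^2}.$$
Let $\bar u$ be the unique solution of $\varphi(u)+u^2/\kappa^2=2$, and let $\bar x=\bar u^{-1/\beta}$.

**Theorem 5.1.** *Assume A0 and A1. Suppose that $a_j\sim\alpha j^{-\beta}$ with $\alpha>0$ and $\beta>1$, and that $K_n/n^{1/(2\beta)}\to\infty$. Then*
$$\mathcal R_n(\mathrm{AIC})\longrightarrow\rho:=\frac{\mathcal L(\bar x)}{\min_{x>0}\mathcal L(x)}>1\quad\text{in probability},$$
*and w.h.p. AIC selects an order smaller than every minimizer of $\ell(\widehat\theta_k)$. Moreover,*
$$c\,(1-A)^{-1/\beta}\le\rho\le C\,(1-A)^{-1/\beta}, \tag{5.2}$$
*where $c,C$ depend only on $\beta$ and $\tau$. The same holds with $\widehat\tau^2$ in place of $\tau^2$ in the penalty.*

When $A$ is close to one, most small coefficients are estimated as zero, so including them costs little. AIC charges for all of them and stops too early. Section 6 shows that every pair $A\in(0,1)$, $\beta>1$ occurs with Gaussian noise.

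### 5.3 No deterministic penalty is efficient

Changing the constant or the shape of the penalty does not repair AIC.

**Theorem 5.2.** *Fix $r\in(4,8]$, a noise law with $\tau>0$ and $\mathbb E|\xi_0|^r<\infty$, a value $a_0\in(\underline h,\overline h)$, and a sequence $K_n$ as in A1. Let $\mathrm{pen}_n(k)$ be any deterministic real array, and let $M>0$. There is a strictly positive non-increasing sequence $(a_j)_{j\ge1}$ for which A0–A2 hold and*
$$\limsup_{n\to\infty}\mathbb P\big(\mathcal R_n(\mathrm{pen})>M\big)=1 .$$

The penalty may depend on the noise law, and the process depends on the penalty and on $M$. The theorem covers AIC, BIC and Hannan–Quinn. On each of these processes, the criterion (4.1) has limiting ratio one.

## 6 Examples

1/ *The moment assumption.* The following criterion is of the type used in [7] for bilinear equations.

**Proposition 3.** *Let $p=r/2$ and $\vartheta=\sqrt{p-1}\,\|\eta_0\|_p\,B_0^{1/2}/\kappa$. If $\vartheta<1$, then $\mathbb E|X_0|^r<\infty$ and $\|h_0-m\|_p\le m\vartheta/(1-\vartheta)$.*

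2/ *Persistent power laws.* For any $A\in(0,1)$ and $\beta>1$, take
$$a_j=\frac{A\,(T+j)^{-\beta}}{\sum_{i\ge1}(T+i)^{-\beta}}.$$
Then $B_0\le a_1\to0$ as $T\to\infty$. For Gaussian noise and large $T$, Theorems 4.1 and 5.1 apply with $r=8$ and $K_n=\lfloor\sqrt n/\log n\rfloor$.

3/ *An explicit projection.* If $\psi=(1,0,0,\dots)$ in Section 5.1, then $y^u_j=\max(\zeta_j,-u)$. With $\Phi$ the Gaussian distribution function,
$$\pi(u)=\Phi(u),\qquad q(u)=\Phi(u)-u\Phi'(u)+u^2\Phi(-u).$$
Including a coefficient lowers the loss when $q(u)<u^2$, which gives a threshold near $0.84$. The threshold of AIC is $\bar u\approx1.03$.

## 7 Proofs

Put $p=r/2\in(2,4]$ and $p'=\min(p,3)$. Under A0 and A1, the variables $Y_t,h_t,\eta_t,\nu_t$ belong to $L^p$. Also $K=o(n^{1-2/p})$, and hence $K^2=o(n)$.

### 7.1 Proofs of Section 3

Define $\delta=\delta(\theta)$ by $\delta_j=\theta_j-a_j$ for $j\ge1$ and $\delta_0=\theta_0-a_0+m\sum_{j\ge1}\delta_j$. Then $H^t_\theta-h_t=Z_t(\delta)$. For $\theta\in\Theta_K$, writing $Z=Z_t(\delta)$ and $H=H_\theta^t$, we have
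$$\gamma(\theta,X_t)-\gamma(\theta^*,X_t)=-\eta_t\frac Z{h_t}+\Big(\frac12+\eta_t\Big)\frac{Z^2}{h_t^2}+O\big((1+\xi_t^2)Z^2\min(1,|Z|)\big), \tag{7.1}$$
$$\frac1H-\frac{Y_t}{H^2}=-\frac{\eta_t}{h_t}+(1+2\eta_t)\frac Z{h_t^2}+O\big((1+\xi_t^2)|Z|\min(1,|Z|)\big), \tag{7.2}$$
with deterministic constants. For $|Z|\le h_t/2$ these are Taylor expansions. Otherwise $2|Z|>h_t\ge a_0$. The left sides equal $\log(H/h_t)-\xi_t^2Z/H$ and $(Z-\eta_th_t)/H^2$. Since $H\ge\underline h$, every term is then of the order of the stated remainder.

**Lemma 1.** *We have $c\|e\|\le\|Z_0(e)\|_2\le\|Z_0(e)\|_p\le C\|e\|$ and $cI\preceq J\preceq CI$. For $\theta\in\Theta_K$,*
$$c\|\delta\|^2\le\ell(\theta)\le C\|\delta\|^2,\qquad \ell(\theta)=\tfrac12\langle\delta,J\delta\rangle+O(\|\delta\|^{p'}).$$

*Proof.* The Fourier transform of $\psi$ has modulus in $[1/2,1/\kappa]$. The first claim follows from (3.1), orthogonality and Burkholder's inequality. Interpolation between $L^1$ and $L^p$ gives
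$$c\|e\|\le\|Z_0(e)\|_1\le\|h_0\|_2\|V_0(e)\|_2.$$
Together with $h_0\ge a_0$, this bounds $J$ on both sides. Taking expectations in (7.1) gives the expansion of $\ell$ and its upper bound.

For the lower bound, put $U=V_0(\delta)>-1$. Then
$$\ell(\theta)=\mathbb E[\log(1+U)-U/(1+U)]\ge c\,\mathbb E\min(U^2,1).$$
The $L^p$ bound gives $\mathbb E[U^2\mathbf 1_{|U|\le M\|\delta\|}]\ge c\|\delta\|^2$ for a large constant $M$. This suffices, since $\|\delta\|$ is bounded on $\bigcup_k\Theta_k$. ∎

We shall use bounded local approximations. For an integer $L\ge a_0$, set
$$h_t^L=L\wedge\mathbb E[h_t\mid\xi_{t-L},\dots,\xi_{t-1}],\qquad \nu_t^L=h_t^L\big(\xi_t^2\wedge L-\mathbb E[\xi_0^2\wedge L]\big),$$
$$Y_t^L=m+\sum_{i\le L}\psi_i\nu^L_{t-i}.$$
Then $Y_t^L$ is a bounded function of $\xi_{t-2L},\dots,\xi_t$, and
$$\omega_L:=\|\nu_0-\nu_0^L\|_p+\sum_{i>L}\psi_i\longrightarrow0.$$
Define $Z^L_t(e)$ by replacing $Y$ with $Y^L$.

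The coefficients beyond lag $K$ contribute a single direction. Put
$$v=\frac{a^{>K}}{(B_K+1/n)^{1/2}},\qquad \mathbb B=\{e+\lambda v:\ e\in\mathbb R^{K+1},\ \|e\|^2+\lambda^2\le1\}.$$
Then $\|v\|\le1$ and $\sum_jv_j=o(\sqrt n)$. For $\theta\in\Theta_K$ we have $\delta/(\|\delta\|^2+1/n)^{1/2}\in\mathbb B$.

**Lemma 2.** *Uniformly in $e,e'\in\mathbb B$:*

(a) *$\mathbb P_n[(1+\xi^4)Z(e)^2]=O_P(1)$;*

(b) *$\mathbb P_n[(1+\xi^2)Z(e)^2\min(1,\varepsilon_n|Z(e)|)]=o_P(1)$ whenever $\varepsilon_n\to0$;*

(c) *$\mathbb P_n[\eta V(e)V(e')]=o_P(1)$ and $\mathbb P_n[V(e)V(e')]=\langle e,Je'\rangle+o_P(1)$.*

*Proof.* We represent bilinear forms on $\mathbb B$ by their matrices in the $K+2$ generators, namely the coordinate vectors $\mathbf e_0,\dots,\mathbf e_K$ and $v$.

*Step 1: centered weights.* Let $\chi(\xi_t)$ be centered and in $L^{p/2}$, and let $w_t\in\{1,h_t^{-2}\}$. The matrix of $\mathbb P_n[\chi wZ(e)Z(e')]$ is an average of martingale differences. By the von Bahr–Esseen inequality in Hilbert space, the $(p/2)$-th moment of its Hilbert–Schmidt norm is at most
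$$Cn^{1-p/2}(K+2)^{p/2}\longrightarrow0.$$
This proves the first part of (c).

*Step 2: proof of (a).* Let $(U_t)$ be stationary martingale differences in $L^p$. Put $c_l=\sum U_tU_{t+l}$, where both indices range over $[1-K,n-1]$. Extend this finite sequence by zeros and sum the squared convolution over all $t\in\mathbb Z$. This gives
$$\sup_{\|e\|\le1}\sum_{t=1}^n\Big(\sum_{j=1}^Ke_jU_{t-j}\Big)^2\le\sum_{|l|<K}|c_l|.$$
We have $\mathbb Ec_0\le Cn\|U_0\|_2^2$. For $l\neq0$, $c_l$ is a martingale sum, so $\mathbb E|c_l|\le Cn^{2/p}\|U_0\|_p^2$. The supremum therefore has mean at most $Cn\|U_0\|_p^2$.

Apply this to $\nu$ and $\nu-\nu^L$, and use Minkowski's inequality in (3.1). Burkholder's inequality gives $\|Z_0(e)-Z_0^L(e)\|_p\le C\omega_L\|e\|$, which with Lemma 1 handles the direction $v$. We obtain
$$\mathbb E\sup_{\mathbb B}\mathbb P_n[Z(e)^2]\le C,\qquad \mathbb E\sup_{\mathbb B}\mathbb P_n[(Z(e)-Z^L(e))^2]\le C\omega_L^2. \tag{7.3}$$
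With Step 1, this proves (a).

*Step 3: proof of (b).* We first show that, for every $\varepsilon>0$,
$$\lim_{M\to\infty}\limsup_n\mathbb P\Big(\sup_{\mathbb B}\mathbb P_n[(|Z(e)|-2M)_+^2]>\varepsilon\Big)=0. \tag{7.4}$$
Fix $L$ and $\sigma\in(0,1)$. For $e'$ in the unit ball of $\mathbb R^{K+1}$, let $f_t=(|Z_t^L(e')|-M)_+^2$. By the bounded differences inequality, $Z^L_t(e')$ is sub-Gaussian, uniformly in $e'$ and $K$. So there is $c_L>0$ such that $\log\mathbb E\exp(c_Lf_0)\le c_L\sigma^2/2$ for all $e'$ once $M$ is large.

The $f_t$ within a residue class modulo $K+2L$ are independent. Hölder's inequality across these classes and Markov's inequality give
$$\mathbb P(\mathbb P_nf>\sigma^2)\le\exp\Big(-\frac{c_L\sigma^2n}{2(K+2L)}\Big).$$
Since $K^2=o(n)$, a union bound applies over a $\sigma$-net with at most $(3/\sigma)^{K+1}$ points.

Write $e\in\mathbb B$ as $e'+e''+\lambda v$, with $e'$ in the net, $e''\in\mathbb R^{K+1}$ and $\|e''\|\le\sigma$. Then
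$$(|Z(e)|-2M)_+\le(|Z^L(e')|-M)_++|Z(e')-Z^L(e')|+|Z(e'')|+(|Z(v)|-M)_+.$$
The first term has empirical $L^2$ norm at most $\sigma$ w.h.p. The suprema of the other three norms have means at most $C\omega_L$, $C\sigma$ and $CM^{1-p/2}$. Choosing $L$ and $\sigma$ first, and then $M$, proves (7.4).

For any $T>0$, the integrand in (b) is at most
$$4M\varepsilon_n(1+\xi^2)Z^2+4(1+T)(|Z|-2M)_+^2+\xi^2\mathbf 1_{\xi^2>T}Z^2 .$$
By Step 1, the last term has average $\mathbb E[\xi_0^2\mathbf 1_{\xi_0^2>T}]\,\mathbb P_nZ^2+o_P(1)$. Letting $n$, $M$ and $T$ tend to infinity in this order proves (b).

*Step 4: the second part of (c).* By (7.3), (7.4) and the $L^p$ bounds, we may replace $Z$ by $Z^L$ and $h^{-2}$ by $(h^L)^{-2}$. For large $L$, the error in both the empirical and the expected form is arbitrarily small. So fix $L$.

Let $\Pi_l=\mathbb E[\cdot|\mathcal F_{-l}]-\mathbb E[\cdot|\mathcal F_{-l-1}]$. A stationary causal function $U_t$ of the noise satisfies (see [19])
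$$\|\mathbb P_nU-\mathbb EU_0\|_2\le n^{-1/2}\sum_{l\ge0}\|\Pi_lU_0\|_2 .$$
Each term of the sum is at most the $L^2$ change in $U_0$ caused by resampling $\xi_{-l}$. We apply this to the entries of the matrix.

- An entry $(\mathbf e_i,\mathbf e_j)$ averages a bounded function of at most $5L+2$ innovations. Its error is $O(n^{-1/2})$ in $L^2$.
- Resampling $\xi_{-l}$ changes $Z_0^L(v)$ by at most $C_L\sum_{l-2L\le i\le l}v_i$. So the entry $(v,v)$ has error $O(n^{-1/2}(1+\sum v_i))=o(1)$.
- For $(\mathbf e_j,v)$, write $v=v'+v''$, where $v'$ is the restriction to $(K,K+2L]$. The first case covers $v'$. Put $\chi_t=(h_t^L)^{-2}Z_t^L(\mathbf e_j)$. It is independent of $\mathcal F_{t-K-2L-1}$, whereas $Z_t^L(v'')$ is measurable for this field. Hence $(\chi_0-\mathbb E\chi_0)Z_0^L(v'')$ has at most $3L+1$ non-zero projections, and it contributes $O(n^{-1/2})$. Finally, $\mathbb E\chi_0=0$ for $j>L$, and $\mathbb P_nZ^L(v'')\to0$ in $L^2$ as in the second case.

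The expected squared Hilbert–Schmidt error is therefore $O(K^2/n)+o(1)\to0$. ∎

**Lemma 3.** *$\sup_{\theta\in\Theta_K}|\gamma_n(\theta)-\gamma_n(\theta^*)-\ell(\theta)|\to0$ in probability.*

*Proof.* Replace $Y$ by $Y'=(Y^L)_+$, and let $H'_\theta$ be the corresponding variance. Since $\sum_{j\ge1}\theta_j\le1$, Jensen's inequality gives
$$\mathbb P_n(H_\theta-H'_\theta)^2\le n^{-1}\sum_{t=1-K}^n(Y_t-Y'_t)^2.$$
Both variances are at least $\underline h$. By Cauchy–Schwarz, the replacement changes $\gamma_n$ and its mean by a uniformly small amount when $L$ is large.

The modified empirical contrast is $C_L$-Lipschitz for the norm $\sum|\theta_j|$. Changing one innovation changes it by at most $C_L/n$. The bounded differences inequality, over an $\varepsilon$-net of $\Theta_K$ with $(C/\varepsilon)^{K+1}$ points, gives uniform convergence because $K=o(n)$. The ergodic theorem handles $\gamma_n(\theta^*)$. ∎

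Define the score $S(e)=n^{-1/2}\sum_{t=1}^n\eta_tV_t(e)$, and put $S_k=(S(\mathbf e_j))_{0\le j\le k}$.

**Lemma 4.** *Let $F_k:\mathbb R^{k+1}\to\mathbb R$ be deterministic 1-Lipschitz functions, possibly depending on $n$. If $k_n\to\infty$, then $F_k(S_k)=\mathbb EF_k(G_k)+o_P(\sqrt k)$, uniformly in $k_n\le k\le K$.*

*Proof.* We use Lindeberg's method with a completed conditional variance, as in [4]. By Lemma 2(c), there is $\varepsilon_n\to0$ such that, on an event $\Omega_n$ of probability tending to one, the empirical Gram matrix of $V$ is within $\varepsilon_n$ of $J_K$ in operator norm.

Divide the values of $k+1$ into dyadic blocks. Consider one block, with largest value $d$. Put $\mathbf V_t=(V_t(\mathbf e_j))_{j<d}$, $\Sigma=J_{d-1}+\varepsilon_nI$ and
$$w_t=n^{-1/2}\mathbf V_t\,\mathbf 1\Big\{n^{-1}\sum_{i=1}^t\mathbf V_i\mathbf V_i^\top\preceq\Sigma\Big\},\qquad \Lambda_t=\Sigma-\sum_{i=1}^tw_iw_i^\top\succeq0 .$$
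Both are $\mathcal F_{t-1}$-measurable. Let $\zeta^{(d)}$ consist of the first $d$ terms of one independent standard Gaussian sequence, and set
$$U_t=\sum_{i=1}^t\eta_iw_i+\tau\Lambda_t^{1/2}\zeta^{(d)}.$$
Then $U_0\sim\mathcal N(0,\tau^2\Sigma)$. On $\Omega_n$,
$$\|U_n-S_{d-1}\|\le\tau\sqrt{2\varepsilon_n}\,\|\zeta^{(d)}\|=o_P(\sqrt d),$$
uniformly over the blocks, by the strong law of large numbers.

View each $F_k$ in the block as a function on $\mathbb R^d$, and put $F=\max_k|F_k-\mathbb EF_k(U_0)|$. This function is 1-Lipschitz. Gaussian concentration gives $\mathbb EF(U_0)\le C\sqrt{\log 2d}$. Let $f$ be the convolution of $F$ with $\mathcal N(0,\sigma^2I)$. Then $|f-F|\le\sigma\sqrt d$, and the second and third derivatives of $f$ in unit directions are bounded by $C/\sigma$ and $C/\sigma^2$.

Given $\mathcal F_{t-1}$, the law of $U_{t-1}$ is obtained from that of $U_t$ by replacing $\eta_t$ with an independent $\mathcal N(0,\tau^2)$ variable. The first two moments match. The second-order Taylor remainder of $f$ at an increment $x$ is at most $C\sigma^{1-p'}\|x\|^{p'}$. Summing over $t$ gives
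$$\mathbb EF(U_n)\le C\sqrt{\log2d}+2\sigma\sqrt d+C\sigma^{1-p'}n(d/n)^{p'/2}.$$
Choose $\sigma^{p'}=d^{(p'-1)/2}n^{1-p'/2}$. Then $\mathbb EF(U_n)/\sqrt d\le C(\sqrt{\log(2d)/d}+\sigma)$.

By A1, $K^{p'-1}=o(n^{p'-2})$. The sum of these bounds over the dyadic blocks therefore tends to zero. Finally, $|\mathbb EF_k(U_0)-\mathbb EF_k(G_k)|\le\tau\sqrt{\varepsilon_nd}$. ∎

The next lemma makes the count $d_k$ stable under perturbations. Using primal and dual variables together for this purpose follows an idea from the analysis of the Lasso [13]. Identity (7.5) is the Stein identity of [12].

**Lemma 5.** *The map $x_k$ is $C$-Lipschitz, and $cR_k\le Q_n(k)\le CR_k$. There is a $C$-Lipschitz map $z:\mathbb R^{k+1}\to\mathbb R^k$ such that*
$$d_k(s)=1+\#\{j:z_j(s)>0\},\qquad \mathbb P(|z_j(G_k)|\le t)\le Ct\quad(t>0).$$
*Moreover,*
$$\mathbb E\langle G_k,x_k(G_k)\rangle=\tau^2D_n(k). \tag{7.5}$$

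*Proof.* Strong convexity gives the Lipschitz property. Comparison with $-\sqrt n\,a^{>k}$ gives $\|x_k(0)\|^2\le CnB_k$, and so $Q_n(k)\le CR_k$.

Write $x=x_k(s)$ and $\mu_j=(Jx)_j-s_j$. The optimality conditions are $\mu_0=0$ and, for $1\le j\le k$,
$$\mu_j\ge0,\qquad \mu_j(x_j+\sqrt n\,a_j)=0.$$
Thus $\|Jx\|^2\ge\sum_{j\le k}(s_j)_+^2$. Also $\|x\|^2\ge nB_k$. These two bounds give $Q_n(k)\ge cR_k$.

Put $z_j=x_j+\sqrt n\,a_j-\mu_j$. Fix $j$ and all $s_i$ with $i\ne j$. Let $x^{(y)}$ solve the program with the $j$-th coordinate fixed at $y$. It does not depend on $s_j$, and it is $C$-Lipschitz in $y$ by strong convexity. By the optimality conditions,
$$s_j=(Jx^{(y)})_j-(z_j)_-\qquad\text{with }y=(z_j)_+-\sqrt n\,a_j .$$
So $s_j$ is a $C$-Lipschitz function of $z_j$. The event $|z_j|\le t$ therefore confines $s_j$ to an interval of length $Ct$. Each coordinate of $G_k$ has conditional variance at least $c$ given the others, which proves the probability bound.

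In particular, all the $z_j$ are non-zero almost everywhere. Near such a point, the set $E=\{0\}\cup\{j:z_j>0\}$ is constant, and the Jacobian of $x_k$ is $(J_{EE})^{-1}$ padded with zeros. Gaussian integration by parts gives (7.5). ∎

**Proof of Theorem 3.1.** *Step 1: localization.* For large $k$, the parameter
$$\theta^{[k]}=\Big(a_0+m\sum_{j>k}a_j,\ a_1,\dots,a_k,0,\dots\Big)$$
belongs to $\Theta_k$, and $\delta(\theta^{[k]})=-a^{>k}$. Compare $\widehat\theta_k$ with $\theta^{[k]}$ using Lemmas 1 and 3. For some $\varepsilon_n\to0$, both satisfy $\|\delta\|\le\varepsilon_n$ for all $k_n\le k\le K$, w.h.p.

Put $x=\sqrt n\,\delta$. By (7.1), (7.2) and Lemma 2, uniformly over $k\le K$ and $\theta\in\Theta_k$ with $\|\delta\|\le\varepsilon_n$,
$$n(\gamma_n(\theta)-\gamma_n(\theta^*))=\tfrac12\langle x,Jx\rangle-\langle S_k,x\rangle+W_k+o_P(1+\|x\|^2), \tag{7.6}$$
$$\big\|\sqrt n\,\nabla\gamma_n(\theta)-(Jx)_{0,\dots,k}+S_k\big\|=o_P(1+\|x\|). \tag{7.7}$$
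Here $W_k=\sqrt n\,S(a^{>k})$, and the gradient is taken in $(\delta_0,\dots,\delta_k)$. For (7.7), multiply (7.2) by $Z_t(e)$ with $e$ a unit vector of $\mathbb R^{k+1}$, and bound the remainder by Cauchy–Schwarz and Lemma 2(a),(b).

Burkholder's inequality gives $\|W_k\|_p\le C\sqrt{nB_k}$. Hence
$$\sum_{k\ge k_n}\mathbb P(|W_k|>\varepsilon R_k)\le C\varepsilon^{-p}\sum_{k\ge k_n}k^{-p/2}\to0,$$
so $W_k=o_P(R_k)$ uniformly. By Lemma 4, $\|S_k\|\le C\sqrt{k+1}$ for all these $k$, w.h.p.

Let $\widehat x_k=\sqrt n\,\delta(\widehat\theta_k)$. Inserting (7.6) in $\gamma_n(\widehat\theta_k)\le\gamma_n(\theta^{[k]})$ gives, w.h.p.,
$$\|\widehat x_k\|^2\le C(1+\|S_k\|^2+nB_k)\le CR_k. \tag{7.8}$$
This proves the upper bound in (i). We also obtain, uniformly,
$$n\ell(\widehat\theta_k)-\Delta_n(k)=\langle S_k,\widehat x_k\rangle+o_P(R_k), \tag{7.9}$$
$$\Delta_n(k)\le\tfrac n2\langle a^{>k},Ja^{>k}\rangle+o_P(R_k). \tag{7.10}$$

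*Step 2: orders with $R_k\le M(k+1)$.* By (7.8), w.h.p.,
$$\sum_{j=1}^k|\widehat\theta_{k,j}-a_j|\le C\sqrt M\,(K+1)/\sqrt n\to0.$$
Thus $\widehat\theta_{k,0}\to a_0$ and $\sum_{j\ge1}\widehat\theta_{k,j}\to A$ uniformly, and only the sign constraints can bind. The first-order conditions of the QMLE are then the optimality conditions of the convex program at
$$S'_k=(J\widehat x_k)_{0,\dots,k}-\sqrt n\,\nabla\gamma_n(\widehat\theta_k).$$
Therefore, w.h.p.,
$$\widehat x_k=x_k(S_k'),\qquad\widehat d_k=d_k(S_k').$$
By (7.7), $\|S_k'-S_k\|=o_P(\sqrt k)$ uniformly. So Lemma 4 also holds for $S'_k$ over these orders.

Apply it to the functions $\|J^{1/2}x_k(s)\|$ and $\|s\pm x_k(s)\|$. At $s=G_k$ they have means $O(\sqrt k)$ and bounded variances. Squaring and polarizing, and using (7.5), we get
$$n\ell(\widehat\theta_k)=Q_n(k)+o_P(k),\qquad \langle S_k,\widehat x_k\rangle=\tau^2D_n(k)+o_P(k).$$

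For $t>0$, take $(1/t)$-Lipschitz functions $f^\pm$ such that
$$\mathbf 1_{z>2t}\le f^-(z)\le\mathbf 1_{z>t},\qquad \mathbf 1_{z>0}\le f^+(z)\le\mathbf 1_{z>-t}.$$
The functions $1+\sum_jf^\pm(z_j(s))$ enclose $d_k(s)$ and are $C\sqrt k/t$-Lipschitz. By Lemma 5, their Gaussian means are within $Ctk$ of $D_n(k)$. Lemma 4 gives
$$|\widehat d_k-D_n(k)|\le Ctk+o_P(k).$$
Letting $t\to0$ proves (iii). With (7.9), it proves (ii) for these orders.

*Step 3: the other orders.* If $R_k>M(k+1)$, then w.h.p.
$$|\langle S_k,\widehat x_k\rangle|\le CR_k/\sqrt M,\qquad \widehat d_k\le R_k/M,$$
with $C$ independent of $M$. Since $M$ is arbitrary, (ii) follows from (7.9). For the lower bound in (i), use $\ell(\widehat\theta_k)\ge cB_k$ when $nB_k>k+1$, and use (iii) and Lemma 5 otherwise.

Finally assume A2, so that every $B_k$ is positive. Choose $k_n\to\infty$ so slowly that $k_n=o(nB_{k_n})$ and the supremum in Lemma 3 is $o_P(B_{k_n})$. For $k<k_n$, both $n\ell(\widehat\theta_k)-\Delta_n(k)$ and $\widehat d_k$ are uniformly $o_P(nB_k)$. This gives (ii). Part (i) follows from
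$$cB_k\le\ell(\widehat\theta_k)\le\ell(\theta^{[k]})+o_P(B_k).$$
For the finitely many $k$ with $\theta^{[k]}\notin\Theta_k$, use instead that $\ell$ is bounded. ∎

**Proof of Proposition 1.** We have $|Y_t/H^t_\theta-\xi_t^2|\le\xi_t^2|Z_t(\delta)|/\underline h$. At $\theta=\widehat\theta_K$, the empirical $L^2$ norm of the right side tends to zero, by Lemma 2(a) and Step 1 above. Also $\mathbb P_n\eta^2\to\tau^2$. ∎

### 7.2 Proofs of Section 4

**Proof of Theorem 4.1.** Since $\widehat d_k\le R_k$, Theorem 3.1 and Proposition 1 give
$$\Delta_n(k)+\widehat\tau^2\widehat d_k=n\ell(\widehat\theta_k)(1+o_P(1)) \tag{7.11}$$
uniformly in $0\le k\le K$. The order $\widehat k^+$ minimizes the left side, which proves efficiency.

Now suppose that the order $k^*$ is finite. At $k^*$, the left side of (7.11) is at most $\widehat\tau^2(k^*+1)$. For any $k_n\to\infty$, it exceeds $ck_n$ for all $k\ge k_n$, w.h.p. Hence $\widehat k^+=O_P(1)$. Lemmas 1 and 3 exclude $k<k^*$. For each fixed $k\ge k^*$, comparison with $\theta^*$ gives the first inequality of (7.8), and so $n\ell(\widehat\theta_k)=O_P(1)$. ∎

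### 7.3 Proofs of Section 5

On $\mathcal H$, put $(\Psi y)_j=\sum_i\psi_iy_{j-i}$, $g=\Psi\zeta$ and $\Gamma=\Psi\Psi^*$. The operator $\Gamma$ is convolution with $\Gamma(j)=\sum_i\psi_i\psi_{i+|j|}$, and
$$\tfrac14I\preceq\Gamma\preceq\kappa^{-2}I,\qquad\sum_j\Gamma(j)=\kappa^{-2},\qquad 1\le\Gamma(0)\le1+\tau^{-2}.$$
The last bound follows from $\tau^2\Gamma(0)\,\mathbb Eh_0^2=\operatorname{Var}Y_0\le(1+\tau^2)\mathbb Eh_0^2$. It does not involve the persistence, which is essential for (5.2).

The sequence $y^u$ minimizes $\frac12\langle y,\Gamma y\rangle-\langle g,y\rangle$ under $y\ge-u$. We have $q(u)=\langle y^u,\Gamma y^u\rangle$ and $\pi(u)=\langle g,y^u\rangle$. For every $\lambda>0$,
$$y^u=\max\{-u,\ y^u+\lambda(g-\Gamma y^u)\}. \tag{7.12}$$
For small $\lambda$, the right side is a strict contraction. Hence $u\mapsto y^u$ is Lipschitz, and $q,\pi$ are continuous.

**Lemma 6.** *We have $q\le\pi\le\sqrt q$ and $\pi<1$. The function $\varphi$ is non-decreasing with values in $(0,1]$. With constants depending only on $\tau$,*
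$$q(u)\ge c\quad(u\ge1),\qquad \pi(u)\le C(u+\kappa^2)\log\Big(2+\frac1{u+\kappa^2}\Big)\quad(u\ge0).$$

*Proof.* The vector $\Psi^*y^u$ is the projection of the unit vector $\zeta$ on a closed convex set containing $0$. Hence $q\le\pi\le\sqrt q\le1$. If $\pi(u)=1$, then $y^u=(\Psi^*)^{-1}\zeta$. This is impossible, because a non-degenerate Gaussian variable is not bounded below.

Next,
$$\varphi(u)=\max_{y\ge-u}\{2\langle g,y\rangle-\langle y,\Gamma y\rangle\}$$
is non-decreasing and at most one. Taking $y=\varepsilon g_+$ with $\varepsilon$ small shows that $\varphi(0)>0$. For $u\ge1$, take $y_j=\operatorname{sign}(\zeta_j)\,\mathbb E|\zeta_0|/\Gamma(0)$. This gives $2\sqrt{q(u)}\ge\varphi(u)\ge(\mathbb E|\zeta_0|)^2/\Gamma(0)$.

For the upper bound, write $y=y^u$ and $\pi=\pi(u)$. Since $\Gamma\mathbf 1=\kappa^{-2}\mathbf 1$, Cauchy–Schwarz gives
$$\mathbb Ey_0=\kappa^2\langle y,\Gamma\mathbf 1\rangle\le\kappa\sqrt\pi.$$
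Also $\|y\|\le2\sqrt\pi$. For $t>0$, let $\sigma=\|(g_0-t)_+\|_2\le C\exp(-t^2/(4\Gamma(0)))$. As $y_0+u\ge0$,
$$\pi=\mathbb E[g_0(y_0+u)]\le t(u+\kappa\sqrt\pi)+\sigma(u+2\sqrt\pi).$$
Thus $\pi\le2(t+\sigma)u+(t\kappa+2\sigma)^2$. Choose $t^2=4\Gamma(0)\log(2+1/(u+\kappa^2))$. ∎

**Proof of Proposition 2.** *Step 1: reduction to a Toeplitz operator.* Put $\widetilde J=J/(\tau b)^2$, and also write $\Gamma$ for the matrix $(\Gamma(i-j))_{i,j\ge0}$. If $e$ is supported on lags larger than $L$, then $Z_0(e)$ is independent of $h_0^L$. By Hölder's inequality,
$$\big|\langle e,Je\rangle-\mathbb Eh_0^{-2}\,\mathbb EZ_0(e)^2\big|\le C\,\|h_0^{-2}-(h_0^L)^{-2}\|_{p/(p-2)}\|e\|^2.$$
Here $\mathbb EZ_0(e)^2=\tau^2\mathbb Eh_0^2\,\langle e,\Gamma e\rangle$. The compression of $\widetilde J-\Gamma$ to lags larger than $L$ therefore tends to zero in norm. It follows that
$$\widetilde J-\Gamma\text{ is compact}. \tag{7.13}$$

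Let $\Gamma_k$ and $\widetilde J_k$ be the compressions to $\mathbb R^{k+1}$, and put $\widetilde g=\widetilde J_k^{1/2}\Gamma_k^{-1/2}(g_0,\dots,g_k)$. The Powers–Størmer inequality and (7.13) give
$$\sum_{j=0}^k\mathbb E(\widetilde g_j-g_j)^2=\|\widetilde J_k^{1/2}-\Gamma_k^{1/2}\|_{\rm HS}^2\le\operatorname{Tr}|\widetilde J_k-\Gamma_k|=o(k).$$
We may take $G_k=\tau^2b\,\widetilde g$. With $\widehat y=b\,x_k(G_k)$, identity (7.5) yields
$$Q_n(k)=\tfrac{\tau^2}2\mathbb E\langle\widehat y,\widetilde J\widehat y\rangle,\qquad D_n(k)=\mathbb E\langle\widetilde g,\widehat y\rangle. \tag{7.14}$$
Let $\mathcal T(y)$ be the projection of $y+\lambda(\widetilde g-\widetilde Jy)$ on $b\mathcal D_k$. This projection acts coordinatewise. For a small fixed $\lambda$, the map $\mathcal T$ is a strict contraction, uniformly in $n$, and its fixed point is $\widehat y$.

*Step 2: an approximate fixed point.* Define $\widetilde y$ and $w$ to be zero for $j\le0$, and
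$$(\widetilde y_j,w_j)=\begin{cases}\big(y_j^{u_j},\ (\Gamma y^{u_j})_j\big),&1\le j\le k,\\ (-u_j,\ -\kappa^{-2}u_j),&j>k.\end{cases}$$
Then $\mathbb E\|\widetilde y\|^2=O(k)$. Since $\|y^u-y^{u'}\|\le C\min(1,|u-u'|)$, condition (5.1) gives, for each fixed $i\in\mathbb Z$,
$$\sum_{j=1}^k\mathbb E(\widetilde y_{j-i}-y^{u_j}_{j-i})^2+\sum_{j>k}\mathbb E(\widetilde y_{j-i}+u_j)^2=o(k).$$
The $O(|i|)$ terms crossing $0$ or $k$ are covered because (5.1) implies $u_{k+l}^2=o(k)$ for each fixed $l\ge1$. The left side is also $O(k)$ uniformly in $i$. Minkowski's inequality with the summable weights $\Gamma(i)$ gives $\mathbb E\|\Gamma\widetilde y-w\|^2=o(k)$.

For fixed $L$, the first $L$ coordinates of $\widetilde y$ have bounded second moments. So (7.13) gives $\mathbb E\|(\widetilde J-\Gamma)\widetilde y\|^2=o(k)$, and hence
$$\mathbb E\|\widetilde J\widetilde y-w\|^2=o(k).$$
Comparing coordinates with (7.12), we find $\mathbb E\|\mathcal T(\widetilde y)-\widetilde y\|^2=o(k)$. By contraction, $\mathbb E\|\widehat y-\widetilde y\|^2=o(k)$.

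Up to $o(k)$, the two expectations in (7.14) are therefore $\mathbb E\langle\widetilde y,w\rangle$ and $\sum_{j=1}^k\mathbb E[g_j\widetilde y_j]$. These are the stated sums. ∎

**Proof of Theorem 5.1.** Put $N=(\alpha b\sqrt n)^{1/\beta}$. Then $N=o(K_n)$, and $u_j\sim(j/N)^{-\beta}$ as $j\to\infty$. If $k/N\to x\in(0,\infty)$, then $R_k=O(k)$. Condition (5.1) also holds: the indices $j\le\varepsilon N$ contribute at most $\varepsilon N$, and the others contribute $o(N)$ because $a_{j+1}/a_j\to1$.

By Theorem 3.1 and Proposition 2, uniformly for $x=k/N$ in compact subsets of $(0,\infty)$,
$$\frac{2n\ell(\widehat\theta_k)}{\tau^2N}=\mathcal L(x)+o_P(1),\qquad \frac{2(\Delta_n(k)+\tau^2(k+1))}{\tau^2N}=\mathcal A(x)+o_P(1),$$
where
$$\mathcal A(x)=\mathcal L(x)+2\int_0^x(1-\pi(s^{-\beta}))\,ds.$$
Since $\widehat d_k\le k+1$, both left sides are w.h.p. at least $cR_k/N$ for all $k\le K$. This bound is large when $k/N$ is small or large, so the minimizers stay in a compact range of $x$. Replacing $\tau^2$ by $\widehat\tau^2$ changes the criterion only by $o_P(R_k)$.

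With $u=x^{-\beta}$,
$$\mathcal A'(x)=2-\varphi(u)-u^2/\kappa^2.$$
By Lemma 6, $\bar u$ exists, is unique and lies in $[\kappa,\sqrt2\kappa]$. So $\bar x$ is the unique minimizer of $\mathcal A$, and $\mathcal R_n(\mathrm{AIC})\to\rho$. On $(0,\bar x]$ we have
$$\mathcal L'(x)=\mathcal A'(x)-2(1-\pi(u))<0.$$
Hence $\rho>1$, and every minimizer of $\mathcal L$ is larger than $\bar x$.

It remains to prove (5.2). Since $0\le q\le1$ and $1\le\bar u^2/\kappa^2\le2$,
$$\frac{\bar x}{2\beta-1}\le\mathcal L(\bar x)\le\bar x\Big(1+\frac2{2\beta-1}\Big).$$
Thus $\mathcal L(\bar x)$ is of order $\kappa^{-1/\beta}$. We show that $\min\mathcal L$ is of order one.

The function $\mathcal L(x)$ is the integral of $q(s^{-\beta})$ over $s\le x$ plus that of $\kappa^{-2}s^{-2\beta}$ over $s>x$. On $(0,1)$ both integrands are at least $c$, so $\min\mathcal L\ge c$. For $s\le\kappa^{-2/\beta}$ we have $\kappa^2\le s^{-\beta}$. Lemma 6 then gives
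$$\mathcal L(\kappa^{-2/\beta})\le1+C\int_1^\infty s^{-\beta}\log(2+s^\beta)\,ds+\frac{\kappa^{2-2/\beta}}{2\beta-1}\le C .$$
All these constants depend only on $\beta$ and $\tau$. ∎

**Proof of Theorem 5.2.** Put $K'=\lceil K/2\rceil$. Since the models are nested, $\Delta_n(k)$ is non-increasing in $k$.

*Step 1: a process that forces a large penalty.* Choose a positive decreasing sequence $a^\circ$ satisfying Proposition 3 and decaying so fast that $nB_{\lfloor\sqrt{K_n}\rfloor}\le1$ for all large $n$. This is possible because $K_n\to\infty$. Proposition 2 applies at $k=K'$. With Theorem 3.1 it gives
$$\Delta_n(K')=-\frac{\tau^2}2\sum_{j=1}^{K'}\varphi(u_j)+o_P(K)\le-2c_0K+o_P(K),$$
where $c_0=\tau^2\varphi(0)/8>0$ is computed for $a^\circ$.

If the conclusion holds for $a^\circ$, we are done. Otherwise the event $\mathcal R_n(\mathrm{pen})\le M$ has probability bounded away from zero for all large $n$. On this event, outside a set of vanishing probability, Theorem 3.1 gives
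$$R_{\widehat k_{\rm pen}}+|\Delta_n(\widehat k_{\rm pen})|\le C_M\sqrt K.$$
For each large $n$, pick an outcome on which this bound holds and $\Delta_n(K')\le-\frac32c_0K$. Let $k_n$ be the order selected on that outcome. Because the penalty is deterministic,
$$n\big(\mathrm{pen}_n(k)-\mathrm{pen}_n(k_n)\big)\ge c_0K\qquad(K'\le k\le K). \tag{7.15}$$
Moreover $k_n=o(K_n)$. Also $k_n\to\infty$, since $B_{k_n}\to0$ for the positive sequence $a^\circ$.

*Step 2: a process for which this penalty is too large.* Fix a small $\kappa>0$, put $A=1-\kappa$, and take a large integer $T$. Choose $n_1<n_2<\cdots$, and write $T_0=T$ and $T_i=K_{n_i}$. If $(n_i)$ grows fast enough, then
$$k_{n_i}>T_{i-1},\qquad \sum_{i\ge1}\frac{T_i}{\sqrt{n_i}}\le\frac A2,\qquad n_i\sum_{l>i}\frac{T_l}{n_l}\le1 .$$
Set
$$a_j=\kappa^{3/2}/\sqrt{n_i}\qquad(T_{i-1}<j\le T_i).$$
Give $a_1,\dots,a_T$ the common value that makes $\sum_{j\ge1}a_j=A$. This value lies between $A/(2T)\ge n_1^{-1/2}$ and $1/T$. The sequence is therefore positive and non-increasing, and $B_0\le1/T$.

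By Proposition 3, A0–A2 hold for large $T$, and $h_0\to m$ in $L^p$ as $T\to\infty$, uniformly in the choice of $(n_i)$. Since $h_0\ge a_0$, we may choose $T$ so that $1\le b\le2$.

From now on, $n$ runs through $(n_i)$. For $k_n\le j\le K$ we have $u_j=u:=b\kappa^{3/2}$, and $\sum_{j>K}u_j^2\le4$. By Lemma 6,
$$\kappa\le u^2/\kappa^2\le4\kappa,\qquad q(u)\le\pi(u)\le C\kappa^{5/4},$$
where $C$ depends only on $\tau$. Proposition 2 applies at $K'$ and $K$. At $k_n$ we use (7.10) and (7.13). Together with Theorem 3.1, and after enlarging $C$, these give w.h.p.
$$\frac{n\ell(\widehat\theta_K)}{\tau^2K}\le C\kappa^{5/4},\qquad \frac{\Delta_n(K)}{\tau^2K}\ge-C\kappa^{5/4},$$
$$\frac{\Delta_n(K')}{\tau^2K}\ge\frac\kappa4-C\kappa^{5/4},\qquad \frac{\Delta_n(k_n)}{\tau^2K}\le3\kappa .$$

Take $\kappa$ so small that $\tau^2(3\kappa+C\kappa^{5/4})<c_0$ and $C\kappa^{1/4}\le1/8$. By (7.15), the criterion then prefers $k_n$ to every $k\ge K'$. So $\widehat k_{\rm pen}<K'$ w.h.p. By Theorem 3.1(i),(ii),
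$$n\ell(\widehat\theta_{\widehat k_{\rm pen}})(1+o_P(1))\ge\Delta_n(\widehat k_{\rm pen})\ge\Delta_n(K')\ge\tau^2K\kappa/8 .$$
Hence $\mathcal R_n(\mathrm{pen})\ge\kappa^{-1/4}/(16C)$ w.h.p. along $(n_i)$. This exceeds $M$ when $\kappa$ is small. ∎

### 7.4 Proofs of Section 6

**Proof of Proposition 3.** The recursion $\psi_i=\sum_{j=1}^ia_j\psi_{i-j}$ and Young's inequality give $(\sum_{i\ge1}\psi_i^2)^{1/2}\le B_0^{1/2}/\kappa$. Rio's inequality [14] states that $\|\sum U_i\|_p^2\le(p-1)\sum\|U_i\|_p^2$ for martingale differences and $p\ge2$. So the map
$$(f_t)\longmapsto\Big(m+\sum_{i\ge1}\psi_i\eta_{t-i}f_{t-i}\Big)_t$$
is a $\vartheta$-contraction on stationary predictable functions of the noise in $L^p$. Its fixed point satisfies $\|f_0-m\|_p\le\vartheta\|f_0\|_p$.

Inverting the filter $\psi$ shows that $f_t=a_0+\sum_ja_j\xi_{t-j}^2f_{t-j}$. This equation is an $A$-contraction in $L^1$, so $f=h$. Both claims follow. ∎

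## References

[1] Bardet, J.-M., Kamila, K. and Kengne, W. (2020). Consistent model selection criteria and goodness-of-fit test for common time series models. *Electron. J. Stat.* **14**.

[2] Bardet, J.-M., Kare, K. and Kengne, W. (2021). Efficient and consistent data-driven model selection for time series. arXiv:2110.09785.

[3] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**.

[4] Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* **10**.

[5] Francq, C. and Zakoïan, J.-M. (2007). Quasi-maximum likelihood estimation in GARCH processes when some coefficients are equal to zero. *Stochastic Process. Appl.* **117**.

[6] Giraitis, L., Kokoszka, P. and Leipus, R. (2000). Stationary ARCH models: dependence structure and central limit theorem. *Econometric Theory* **16**.

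[7] Giraitis, L. and Surgailis, D. (2002). ARCH-type bilinear models with double long memory. *Stochastic Process. Appl.* **100**.

[8] Hughes, A. W., King, M. L. and Kwek, K. T. (2004). Selecting the order of an ARCH model. *Econom. Lett.* **83**.

[9] Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* **33**.

[10] Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

[11] Kengne, W. (2021). Strongly consistent model selection for general causal time series. *Statist. Probab. Lett.* **171**.

[12] Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* **28**.

[13] Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49**.

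[14] Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22**.

[15] Robinson, P. M. and Zaffaroni, P. (2006). Pseudo-maximum likelihood estimation of ARCH(∞) models. *Ann. Statist.* **34**.

[16] Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* **8**.

[17] Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Stat.* **7**.

[18] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**.

[19] Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* **102**.

[20] Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35**.
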